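\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\IN}{{\mathbb{N}}}
\newcommand{\B}{{\mathbb{B}}}
\newcommand{\dist}{{\rm dist}}

\title{Optimal Convergence Rates for Quasi-convex Optimization Problems on the Nonnegative Orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent {\bf Abstract}\quad
The subgradient method minimizes a quasi-convex function to accuracy $\epsilon$ in $\mathcal{O}(\kappa^2)$ iterations, where $\kappa=R(L/\epsilon)^{1/p}$, provided that a solution lies within distance $R$ and that a H\"older condition of order $p$ with modulus $L$ holds on the whole of $\R^n$. In this paper, we determine the complexity when this condition holds only on the nonnegative orthant, the natural domain of many models in economics. For $\kappa\ge320$ and $n\ge\kappa^4$, the optimal number of function and quasi-subgradient evaluations is
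\[
\Theta\left(\kappa^3(\log\kappa+\log\log n)\right).
\]
The upper bound is attained by an explicit deterministic method, which takes $R$, $L$ and $p$ as input and works on every box in every dimension. The lower bound holds for all randomized methods under a worst-case selection of quasi-subgradients, and for deterministic methods even if they observe the function near each query point. Under weak sharp minima of order $q$, a restarted version converges linearly if $q=p$ and sublinearly if $q>p$. These rates are also optimal on the orthant when the condition number and the dimension are sufficiently large.

\section{Introduction}
Quasi-convex optimization has been connected with economics since the work of Arrow and Enthoven \cite{AE61}. Utility, production and efficiency functions are typically quasi-concave, and their arguments are quantities of goods. Such functions are therefore given on the nonnegative orthant. Their formulas often lose their meaning outside it, as the Cobb--Douglas function does.

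The basic algorithm for minimizing a quasi-convex function $f$ over a closed convex set $X\subseteq\R^n$ is the subgradient method
\begin{equation}\label{eq-SGM}
x_{k+1}:=\mathbb{P}_X(x_k-v_kg_k),
\end{equation}
where $v_k$ is a stepsize and $g_k$ is a unit normal to the strict sublevel set of $f$ at $x_k$. Its efficiency was studied by Nesterov \cite{Nes84}, Kiwiel \cite{Kiw01} and Konnov \cite{Kon03}; for later developments, see \cite{HLS15,HYS15,KL26,Nes23}. Hu, Li and Yu \cite{HLY} gave a unified analysis of this method and of its inexact and conditional variants under the H\"older condition
\begin{equation}\label{eq-global}
f(x)-f^*\le L\,\dist^p(x,X^*)\quad\mbox{for each } x\in\R^n,
\end{equation}
where $f^*$ and $X^*$ are the optimal value and the solution set. If the initial point is within distance $R$ of $X^*$, then method \eqref{eq-SGM} reaches accuracy $\epsilon$ in $\mathcal{O}(\kappa^2)$ iterations, where
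\begin{equation}\label{eq-kappa}
\kappa:=R\left(L/\epsilon\right)^{1/p}.
\end{equation}
Under weak sharp minima of order $q$, they proved that $\dist(x_k,X^*)$ decreases linearly if $q=p$, and as $k^{-p/(2(q-p))}$ if $q>p$. For $p=1$, these are the familiar rates of convex optimization.

Condition \eqref{eq-global} involves points outside the feasible set, and the analysis needs them. It places a full ball around a solution inside a sublevel set; see \cite[Lemma 4.1]{HLY}. Likewise, \cite{Nes23} assumes that the solution is interior to the domain of $f$. This matters for a function given on the orthant as soon as one coordinate of the solution vanishes. In convex optimization the difficulty does not arise, because a Lipschitz convex function extends to $\R^n$ with the same modulus. In contrast, De Bernardi and Vesel\'y \cite{DV26} showed that every convex body of dimension at least two carries a Lipschitz quasi-convex function with no Lipschitz quasi-convex extension. This leaves the question of which rates are possible when $f$ is controlled only on its own domain. Cutting plane methods still apply, but they use $\mathcal{O}(n\log\kappa)$ evaluations \cite{NY83}.

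In the present paper, we answer this question for the orthant. We consider the problem
\begin{equation}\label{eq-QCO}
\begin{array}{ll}
\text{min}&f(x)\\
\text{s.t.}&x\in X,
\end{array}
\end{equation}
where $f:Z\to\R$ is quasi-convex and continuous on a possibly unbounded box $Z\subseteq\R^n$, and $X\subseteq Z$ is closed and convex. The H\"older condition is required on $Z$ only. The principal case is $X=Z=\R^n_+$. Write
\begin{equation}\label{eq-Gamma}
\Gamma_n(\kappa):=\kappa^3\ln\big(e\kappa\ln(en)\big).
\end{equation}

Our main result is that the complexity on the orthant is of order $\Gamma_n(\kappa)$. We construct a multiscale subgradient method that needs $\mathcal{O}(\Gamma_n(\kappa))$ evaluations for every box, every $n$ and every $\kappa\ge1$ (Theorem \ref{thm-upper}). We then prove that every method, randomized or not, needs $\Omega(\Gamma_n(\kappa))$ evaluations in the worst case on $\R^n_+$ when $\kappa\ge320$ and $n\ge\kappa^4$ (Theorem \ref{thm-lower}). Thus, in high dimension and up to logarithms, the optimal rate is $k^{-p/3}$ instead of $k^{-p/2}$. In particular, Lipschitz quasi-convex functions on the orthant are polynomially harder to minimize than Lipschitz convex ones, although the two classes have the same complexity on $\R^n$. The dimension cannot be removed from the bound, but it enters only through $\log\log n$. We also obtain the convergence rates under weak sharp minima (Theorem \ref{thm-rate}), with matching lower bounds on the orthant for large condition numbers and dimensions (Theorem \ref{thm-lower-rate}). We are not aware of an earlier bound for this class that is sublinear in $n$ at fixed accuracy, or of an earlier lower bound exceeding the order $\kappa^2$.

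The method rests on a basic inequality that is separable in the coordinates (Lemma \ref{lem-BI}). It reduces problem \eqref{eq-QCO} to an online problem on an interval (Lemma \ref{lem-scalar}). Several ingredients are borrowed. Our multiplicative updates are of the Prod type \cite{CMS07}, with a fixed benchmark as in \cite{EKMW08,SNL14}. Treating comparators of different sizes at different scales is common in online learning \cite{BDHN19,OP16}. The use of an infimal convolution as a test function was suggested by Maurey's proof of convex concentration \cite{Mau91}. Switching between objective and constraint steps goes back to \cite{Pol67}, restarting to \cite{NN85}, and resisting oracles to \cite{NY83}. All the facts that we need from these techniques are proved below.

Section 2 contains the definitions and the scalar lemma. The method, its iteration complexity and its convergence rates are presented in Section 3. The lower bounds are proved in Section 4.

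\section{Notations and preliminary results}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_\nu$ for the $\ell_\nu$-norm, $\B(x,r)$ for a closed Euclidean ball and $\mathbb{P}_X$ for the projection onto $X$. The coordinates of $x$ are $x^1,\dots,x^n$. The notations $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$ are applied to vectors coordinatewise. A \emph{box} is a product $Z=I_1\times\dots\times I_n$ of closed intervals with nonempty interiors, bounded or not. Throughout, $X^*$ is assumed to be nonempty. By \eqref{eq-Gamma},
\begin{equation}\label{eq-Gamma-scale}
a^3\Gamma_n(\kappa)\le\Gamma_n(a\kappa)\le a^4\Gamma_n(\kappa)\quad\mbox{for all } a,\kappa\ge1.
\end{equation}

\begin{definition}
Let $f:Z\to\R$ be quasi-convex, that is, let its sublevel sets be convex. Its quasi-subdifferential at $x\in Z$ is
\[
\partial^*_Zf(x):=\{g\in\R^n:\langle g,y-x\rangle\le0\mbox{ for each }y\in Z\mbox{ with }f(y)<f(x)\}.
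\]
\end{definition}
This cone contains a unit vector by the separation theorem. If $f$ is quasi-convex on $\R^n$, then it contains the usual quasi-subdifferential $\partial^*f(x):=\partial^*_{\R^n}f(x)$. A \emph{query} at $x$ returns $f(x)$ and a unit vector of $\partial^*_Zf(x)$. The selection of this vector is part of the problem instance. The sets $X$ and $Z$ are known, and only queries are counted.

\begin{definition}
Let $p\in(0,1]$ and $L>0$. We say that $f$
\begin{enumerate}[{\rm (a)}]
\item satisfies the H\"older condition on $Z$ if $f(x)-f^*\le L\,\dist^p(x,X^*)$ for each $x\in Z$;
\item is H\"older continuous on $Z$ if $|f(x)-f(y)|\le L\|x-y\|^p$ for all $x,y\in Z$.
\end{enumerate}
In both cases, $p$ is the order and $L$ is the modulus.
\end{definition}
Clearly (b) implies (a).

The remainder of this section concerns a scalar procedure, which will be run for each coordinate. In every round it outputs a point $\xi\in[0,U]$ and then receives an arbitrary number $t$, which plays the role of a partial derivative. It keeps one weight $w_D$ for each scale $D$, together with a floor $b$ that keeps $\xi$ away from $0$. A superscript $+$ marks the value passed to the next round.

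\begin{algorithm}\label{alg-scalar}
{\rm
Given $U>0$, $\delta>0$ and $T\in\IN$, let
\[
K:=4T^2,\qquad\mathcal{D}:=\{2^{-j}U:j=3,4,\dots\}\cap[\delta,\infty),\qquad\overline{\mathcal{D}}:=\mathcal{D}\cup\{U\}.
\]
Start with $b:=\min\{U/4,\delta/\sqrt T\}$ and $w_D:=0$ for $D\in\overline{\mathcal{D}}$. Each of the $T$ rounds has three steps.
\begin{enumerate}[1.]
\item For each $D\in\overline{\mathcal{D}}$ with $w_D=0$ and $D\le Kb$, reset $w_D:=K^{-2}$. Put
\[
\pi_D:=\frac{w_D}{1+w_D},\qquad y:=b+\sum_{D\in\mathcal{D}}\pi_DD,
\]
and output $\xi:=y+\pi_U(U-y)$.
\item Receive $t\in\R$ and put $\tau:=|t|(U-y)/U^2$. If $t>0$, let $w_U^+:=w_U/(1+\tau)$ and $h:=\pi_U\min\{1,2\tau\}$. If $t\le0$, let $w_U^+:=(1+\tau)w_U$ and $h:=0$.
\item Put $s:=(1-h)t$. For $D\in\mathcal{D}$, let $w_D^+:=(1-s/D)w_D$ if $D\ge2s$, and $w_D^+:=w_D$ otherwise. Let
\[
b^+:=\min\left\{\frac U4,\ \sqrt{b^2+\frac{t_-b}{2T}}\right\}.
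\]
\end{enumerate}
}
\end{algorithm}

For $T\in\IN$ and $\chi>0$, we write
\[
\Lambda(T,\chi):=2+\log_2\log_2(2+\chi)+\ln(1+16T^4).
\]

\begin{lemma}\label{lem-scalar}
Let $\xi_k$ and $t_k$ be the output and the input of round $k$ of Algorithm \ref{alg-scalar}, and let
\[
Q_k(z):=\min_{u\in[0,U]}\left\{t_k(\xi_k-u)+\frac{(u-z)^2}{96}\right\}.
\]
Then $\xi_k\in(0,U)$ for each $k$, and
\[
\sum_{k=1}^TQ_k(z)\le65\,\Lambda(T,U/\delta)\,(z^2+\delta^2)\quad\mbox{for each } z\in[0,U].
\]
\end{lemma}
\begin{proof}
The index $k$ is omitted within a round. The floor $b$ is positive, nondecreasing and at most $U/4$, and $\sum_{D\in\mathcal{D}}D\le U/4$. Hence $0<y\le U/2$ and $0<\xi<U$. Since $h<1$, the numbers $s$ and $t$ have the same sign, and $s=t$ when $t\le0$.

Call a scale $D$ \emph{dormant} in round $k$ if $D>Kb_k$, and \emph{active} otherwise. After Step 1, dormant scales have zero weight and active scales have positive weight. Put $\Lambda_0:=2+\log_2\log_2(2+U/\delta)$ and $\Lambda:=\Lambda(T,U/\delta)=\Lambda_0+\ln(1+K^2)$. We shall use the inequality
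\begin{equation}\label{eq-elem}
\tau(\theta-\gamma)+\frac{\gamma^2}4\le\frac{\theta\tau}{1+\tau},\quad\mbox{where }\theta\in[0,1],\ \tau\ge0,\ \gamma=\theta\min\{1,2\tau\}.
\end{equation}
It holds because the left side is at most $\theta\tau(1-\tau)$ if $\tau\le\frac12$, and at most $\theta/4$ if $\tau\ge\frac12$.

(i) \emph{Dormant rounds.} We claim that, for each $D\in\overline{\mathcal{D}}$,
\begin{equation}\label{eq-dormant}
\sum_{k:\ D\text{ dormant}}\min\{D^2,\,D(t_k)_-\}\le\Lambda_0D^2.
\end{equation}
The rounds with $t_k\ge-D/T$ contribute at most $D^2$ in total. Let $k_1<\dots<k_N$ be the other rounds in the sum, and suppose that $N\ge1$. The ratio $\chi_k:=D/(2T^2b_k)$ is nonincreasing. While $D$ is dormant, we have $\chi_k>2$ and $b_k<U/4$. In particular, $b_1=\delta/\sqrt T$ and $\chi_1\le U/\delta$.

For $k\in\{k_1,\dots,k_{N-1}\}$, the scale is still dormant in round $k+1$, so Step 3 gives $b_{k+1}^2\ge Db_k/(2T^2)$. This means $\chi_{k+1}\le\sqrt{\chi_k}$. Thus $2<(U/\delta)^{2^{1-N}}$, whence $N\le\Lambda_0-1$, and \eqref{eq-dormant} follows.

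(ii) \emph{The point $z=U$.} Write $\pi:=\pi_U$ and $\pi^+:=w_U^+/(1+w_U^+)$. If $t>0$, the choice $u=U$ gives
\[
Q(U)\le-U^2(1-\pi)\tau\le-U^2\ln\big(1+(1-\pi)\tau\big).
\]
If $t\le0$, choose $u=U-\gamma(U-y)$ with $\gamma=(1-\pi)\min\{1,2\tau\}$. By \eqref{eq-elem} and the inequality $1-1/a\le\ln a$,
\[
Q(U)\le U^2\left(\tau(1-\pi-\gamma)+\frac{\gamma^2}4\right)\le U^2\frac{(1-\pi)\tau}{1+\tau}\le U^2\ln\frac{1+\tau}{1+\pi\tau}.
\]
When $U$ is active, the last expression in each display equals $U^2\ln(\pi^+/\pi)$. These terms telescope to at most $U^2\ln(1+K^2)$. When $U$ is dormant, the same displays give $Q(U)\le\min\{U^2,Ut_-\}$. By \eqref{eq-dormant}, we conclude that $\sum_kQ_k(U)\le\Lambda U^2$.

(iii) \emph{The points $z\in\mathcal{D}\cup\{0\}$.} For $v\in[0,U]$, choose $u=v+h(U-v)$. Since $(u-z)^2\le2h^2U^2+2(v-z)^2$, we have
\begin{equation}\label{eq-split}
Q(z)\le E+s(y-v)+\frac{(v-z)^2}{48},\quad\mbox{where } E:=t(\pi-h)(U-y)+\frac{h^2U^2}4.
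\end{equation}
If $t>0$, then \eqref{eq-elem} gives $E\le U^2\frac{\pi\tau}{1+\tau}\le U^2\ln\frac{1+\tau}{1+(1-\pi)\tau}$. If $t\le0$, then $E=-U^2\pi\tau\le-U^2\ln(1+\pi\tau)$. In either case,
\begin{equation}\label{eq-E}
E\le U^2\ln\frac{1+w_U}{1+w_U^+}.
\end{equation}
For $D\in\mathcal{D}$ with $D\ge2s$, we have $(1+w_D^+)/(1+w_D)=1-\pi_Ds/D$, and so
\begin{equation}\label{eq-account}
s\pi_DD\le D^2\ln\frac{1+w_D}{1+w_D^+}.
\end{equation}

To choose $v$, let $Y:=\sum_{D\in\mathcal{D},\,D<2s}\pi_DD$ and
\[
d:=\begin{cases}2s,&2|s|\le z,\\0,&2s>z,\\-z,&2s<-z,\end{cases}
\qquad
v:=\begin{cases}z+d+b+2Y,&t>0,\\z+d,&t\le0.\end{cases}
\]
Then $v\in[0,U]$, because $|d|\le z\le U/8$ and $b,Y\le U/4$. If $t>0$, then $Y\le4s$, and therefore
\[
\frac{(v-z)^2}{48}\le\frac{d^2+b^2+4Y^2}{16}\le\frac{d^2+b^2}{16}+sY.
\]
Consequently, for either sign of $t$,
\begin{equation}\label{eq-v}
s(y-v)+\frac{(v-z)^2}{48}\le\sum_{D\in\mathcal{D},\,D\ge2s}s\pi_DD+\frac{b^2}{16}-t_-b+\ell,
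\end{equation}
where $\ell:=-s(z+d)+d^2/16$. Let $\Phi:=\sum_{D\in\overline{\mathcal{D}}}D^2\ln(1+w_D)$. Combining \eqref{eq-split}--\eqref{eq-v} yields
\[
Q(z)\le\Phi-\Phi^++\frac{b^2}{16}-t_-b+\ell.
\]
Initially $\Phi=0$. All the resets in Step 1 together increase it by at most
\[
K^{-2}\sum_{D\in\overline{\mathcal{D}},\,D\le Kb_{T+1}}D^2\le\frac43b_{T+1}^2.
\]
By Step 3, $\sum_k(t_k)_-b_k\ge2T(b_{T+1}^2-b_1^2)$. Since $\frac43+\frac T{16}\le2T$ and $Tb_1^2\le\delta^2$, summation gives
\begin{equation}\label{eq-sum}
\sum_{k=1}^TQ_k(z)\le2\delta^2+\sum_{k=1}^T\ell_k-\Phi_T^+.
\end{equation}

If $z=0$, then every $\ell_k$ vanishes. Let $z\in\mathcal{D}$. In the three cases defining $d$, we have respectively
\[
\ell\le-sz-s^2\le z^2\ln(1-s/z),\qquad\ell\le0,\qquad\ell=\frac{z^2}{16}\le z^2\ln(1-s/z).
\]
Here we used $\ln(1+a)\ge a-a^2$ for $a\ge-\frac12$. Hence $\ell\le\min\{z^2,zt_-\}$ in every round, and $\ell\le z^2\ln(w_z^+/w_z)$ when $z$ is active. The dormant rounds contribute at most $\Lambda_0z^2$ by \eqref{eq-dormant}. If there are active rounds and $\hat w$ is the final value of $w_z$, they contribute at most $z^2\ln(K^2\hat w)\le z^2\ln K^2+\Phi_T^+$. Together with \eqref{eq-sum} and part (ii), this proves
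\begin{equation}\label{eq-grid}
\sum_{k=1}^TQ_k(z)\le\Lambda z^2+2\delta^2\quad\mbox{for each } z\in\overline{\mathcal{D}}\cup\{0\}.
\end{equation}

(iv) \emph{Arbitrary points.} Let $z\in[0,U]$, and let $D$ be the smallest element of $\overline{\mathcal{D}}$ with $D\ge z$. Then $D\le8\max\{z,\delta\}$. Each $Q_k$ is convex, being a partial minimum of a jointly convex function. Applying \eqref{eq-grid} at $0$ and at $D$, we obtain $\sum_kQ_k(z)\le64\Lambda\max\{z,\delta\}^2+2\delta^2$. Since $\Lambda\ge2$, the lemma follows.
\end{proof}

\section{A multiscale subgradient method}
Fix an initial point $\bar x\in X$ and two radii $0<r\le R$. We represent the displacement from $\bar x$ by its positive and negative parts. For $i=1,\dots,n$, let
\[
U_i:=\min\{R,\ \sup I_i-\bar x^i\},\qquad U_{n+i}:=\min\{R,\ \bar x^i-\inf I_i\},
\]
and define
\[
\Xi:=\prod_{j=1}^{2n}[0,U_j],\qquad x(\omega):=\bar x+(\omega^i-\omega^{n+i})_{i=1}^n.
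\]
For $\omega,\omega'\in\Xi$, one has
\begin{equation}\label{eq-lift}
x(\omega)\in Z,\qquad\|x(\omega)-\bar x\|\le\|\omega\|,\qquad\|x(\omega)-x(\omega')\|\le\sqrt2\,\|\omega-\omega'\|.
\end{equation}

\begin{algorithm}\label{alg-main}
{\rm
Let $T$ be the least positive integer with $T\ge10^7(R/r)^3\Lambda(T,\sqrt{2n})$. For each $j$ with $U_j>0$, start a copy of Algorithm \ref{alg-scalar} with parameters $U_j$, $\delta:=R/\sqrt{2n}$ and $T$. For $k=1,\dots,T$, collect their outputs in $\xi_k\in\Xi$, with $\xi_k^j:=0$ if $U_j=0$, and compute $t_k\in\R^{2n}$ as follows.
\begin{enumerate}[(a)]
\item If $\|\xi_k\|>2R$, let $t_k:=\xi_k/96$.
\item If $\|\xi_k\|\le2R$, let $x_k:=x(\xi_k)$. When $\dist(x_k,X)\le r$, make a query at $x_k$ to obtain $f(x_k)$ and $g_k$. Otherwise, let $g_k:=x_k-\mathbb{P}_X(x_k)$. Put
\[
a_k:=(g_k,-g_k),\qquad M_k:=\max_{\omega\in\Xi\cap\B(\xi_k,R)}\langle a_k,\omega-\xi_k\rangle,\qquad t_k:=\frac{r^2}{4320\,M_k}\,a_k.
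\]
\end{enumerate}
Pass $t_k^j$ to copy $j$. At the end, take a queried point of least function value and return its projection $\hat x$ onto $X$.
}
\end{algorithm}

We have $M_k>0$, because $g_k\neq0$, $U_i+U_{n+i}>0$ for each $i$, and $0<\xi_k^j<U_j$ whenever $U_j>0$. The number $M_k$ can be found by sorting, so an iteration costs $\mathcal{O}(n\log(en))$ arithmetic operations and at most one projection. The definition of $T$ gives
\begin{equation}\label{eq-T}
T\le C\,\Gamma_n(R/r)
\end{equation}
with an absolute constant $C$. We have not tried to optimize the numerical constants.

\subsection{Convergence theorem}
The method divides the quasi-subgradient by the ascent $M_k$ that is available inside the box. This normalization leads to the following basic inequality, which uses no point outside $Z$.

\begin{lemma}\label{lem-BI}
Let $z\in Z\cap\B(\bar x,R)$ and $\zeta:=((z-\bar x)_+,(z-\bar x)_-)$. Suppose that iteration $k$ is of type {\rm (a)}, or that it is of type {\rm (b)} and
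\begin{equation}\label{eq-cut}
\langle g_k,x_k-y\rangle\ge0\quad\mbox{for each } y\in Z\cap\B(z,r).
\end{equation}
Then
\begin{equation}\label{eq-BI}
\min_{\omega\in\Xi}\left\{\langle t_k,\xi_k-\omega\rangle+\frac{\|\omega-\zeta\|^2}{96}\right\}\ge\frac{r^3}{64800\,R}.
\end{equation}
\end{lemma}
\begin{proof}
Note that $\zeta\in\Xi$, $x(\zeta)=z$ and $\|\zeta\|\le R$. Fix $\omega\in\Xi$, put $d:=\|\omega-\zeta\|$, and let $V$ be the expression in braces. In an iteration of type (a),
\[
96V\ge\|\xi_k\|^2-\|\xi_k\|(R+d)+d^2\ge\frac{\|\xi_k\|^2}4\ge R^2,
\]
which suffices.

Consider an iteration of type (b), and put $\rho:=r/3$, so that $t_k=\rho^2a_k/(480M_k)$. Suppose first that $d\le\rho$. Let $\hat\omega$ attain the maximum defining $M_k$. Then $\|\hat\omega-\omega\|\le5R$. With $\theta:=\rho/(5R)$, the point $\omega_\theta:=(1-\theta)\omega+\theta\hat\omega$ belongs to $\Xi\cap\B(\zeta,2\rho)$. By \eqref{eq-lift}, $x(\omega_\theta)\in Z\cap\B(z,r)$, and \eqref{eq-cut} yields
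\[
0\le\langle a_k,\xi_k-\omega_\theta\rangle=(1-\theta)\langle a_k,\xi_k-\omega\rangle-\theta M_k.
\]
Thus $\langle a_k,\xi_k-\omega\rangle\ge\theta M_k$, and $V\ge\theta\rho^2/480=r^3/(64800R)$.

Suppose now that $d>\rho$. By the convexity of $\Xi$ and the bound $\|\omega-\xi_k\|\le d+3R$,
\[
\langle a_k,\omega-\xi_k\rangle\le M_k\max\left\{1,\frac{\|\omega-\xi_k\|}R\right\}\le M_k\left(3+\frac dR\right)\le\frac{4M_kd^2}{\rho^2}.
\]
Hence $V\ge d^2/96-4d^2/480\ge\rho^2/480$, and \eqref{eq-BI} holds again.
\end{proof}

The next theorem requires no H\"older condition.

\begin{theorem}\label{thm-conv}
Algorithm \ref{alg-main} makes at most $C\,\Gamma_n(R/r)$ queries, where $C$ is an absolute constant. For each $z\in X\cap\B(\bar x,R)$, some queried point $x_k$ satisfies
\[
f(x_k)\le\max\{f(y):y\in Z\cap\B(z,r)\}.
\]
\end{theorem}
\begin{proof}
The first assertion follows from \eqref{eq-T}. Suppose that the second fails for some $z$. Then \eqref{eq-cut} holds at each queried point, by the definition of $\partial^*_Zf$. In the other iterations of type (b), we have $\|g_k\|>r$ and $\langle g_k,x_k-z\rangle\ge\|g_k\|^2$, so \eqref{eq-cut} holds there as well. Therefore \eqref{eq-BI} holds for $k=1,\dots,T$.

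The minimization in \eqref{eq-BI} separates over the coordinates. Coordinate $j$ contributes zero if $U_j=0$, and otherwise contributes the value $Q_k(\zeta^j)$ of Lemma \ref{lem-scalar} for copy $j$. As $U_j/\delta\le\sqrt{2n}$, that lemma gives
\[
\frac{Tr^3}{64800\,R}\le65\,\Lambda(T,\sqrt{2n})\left(\|\zeta\|^2+2n\delta^2\right)\le130\,\Lambda(T,\sqrt{2n})R^2.
\]
Since $130\cdot64800<10^7$, this contradicts the choice of $T$.
\end{proof}

\subsection{Iteration complexity}
In the rest of this section, we assume the following.
\begin{enumerate}
\item[(H1)] $\bar x\in X$ and $\dist(\bar x,X^*)\le R$.
\item[(H2)] Either $X=Z$ and $f$ satisfies the H\"older condition on $Z$, or $X$ is any closed convex subset of $Z$ and $f$ is H\"older continuous on $Z$. The order is $p$ and the modulus is $L$.
\end{enumerate}

\begin{theorem}\label{thm-upper}
Suppose that {\rm (H1)} and {\rm (H2)} hold. Then the output $\hat x\in X$ of Algorithm \ref{alg-main} satisfies $\|\hat x-\bar x\|\le2R$, and the following assertions are true.
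\begin{enumerate}[{\rm (i)}]
\item $f(\hat x)-f^*\le2Lr^p$.
\item If $X=Z$, $0<\epsilon\le LR^p$ and $r:=(\epsilon/L)^{1/p}$, then $f(\hat x)-f^*\le\epsilon$. The number of queries is at most $C\,\Gamma_n(\kappa)$, where $\kappa$ is given by \eqref{eq-kappa} and $C$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tilde x$ be the queried point selected by the algorithm. By \eqref{eq-lift} and the nonexpansiveness of the projection, $\|\hat x-\bar x\|\le\|\tilde x-\bar x\|\le2R$. Theorem \ref{thm-conv}, applied with $z=\mathbb{P}_{X^*}(\bar x)$, gives $f(\tilde x)\le f^*+Lr^p$. If $X=Z$, then $\hat x=\tilde x$, and both assertions follow. Otherwise, $\|\hat x-\tilde x\|\le r$, and H\"older continuity gives $f(\hat x)\le f(\tilde x)+Lr^p$.
\end{proof}

\begin{remark}
Method \eqref{eq-SGM} has no comparable guarantee. Let $X=Z=\R^n_+$ and $x_1=0$, let $\{v_k\}$ be any prescribed stepsizes, and let $A\ge4\sum_{k<n}v_k$. With $e_j$ denoting the coordinate vectors, the quasi-convex function
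\[
f(x):=\min\left\{\tfrac12,\ \|x-e_1\|+A\|x_-\|_1\right\}
\]
is $1$-Lipschitz on $\R^n_+$, and $f^*=0$. If $f(y)<\frac12$, then $y^1+Ay^j>\frac12$ for each $j\ge2$. Hence $-(e_1+Ae_j)\in\partial^*f(x)$ whenever $x^1\le\frac14$ and $x^j=0$. If iteration $k$ receives the normalization of this vector with $j=k+1$, then the first coordinate grows by at most $v_k/A$. Thus $f(x_k)=\frac12$ for all $k\le n$.
\end{remark}

\subsection{Convergence rate analysis}
We now add weak sharp minima of order $q$ on a bounded set, in the sense of \cite[Definition 3.1]{HLY}.
\begin{enumerate}
\item[(H3)] $q\ge p$, $0<\eta R^q\le LR^p$, and
\[
f(x)-f^*\ge\eta\,\dist^q(x,X^*)\quad\mbox{for each } x\in X\cap\B(\bar x,4R).
\]
\end{enumerate}
The inequality $\eta R^q\le LR^p$ can always be arranged by decreasing $\eta$. For an accuracy $\epsilon>0$, put
\[
\sigma:=(\epsilon/\eta)^{1/q}\quad\mbox{and}\quad\kappa_\epsilon:=\sigma(L/\epsilon)^{1/p}.
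\]
If $q=p$, then $\kappa_\epsilon=(L/\eta)^{1/p}$ does not depend on $\epsilon$.

\begin{algorithm}\label{alg-restart}
{\rm
Let $\bar x_0:=\bar x$ and $R_j:=2^{-j}R$. For $j=0,1,\dots$, let $\bar x_{j+1}$ be the output of Algorithm \ref{alg-main} with initial point $\bar x_j$ and radii $R_j$ and $r_j:=\big(\eta R_{j+1}^q/(2L)\big)^{1/p}$.
}
\end{algorithm}

\begin{theorem}\label{thm-rate}
Suppose that {\rm (H1)}--{\rm (H3)} hold and that $\sigma\le R/2$. Then Algorithm \ref{alg-restart} finds $x\in X$ with $f(x)-f^*\le\epsilon$ and $\dist(x,X^*)\le\sigma$. There is a constant $C$, depending only on $p$ and $q$, such that the number of queries is at most
\begin{enumerate}[{\rm (i)}]
\item $C\,\Gamma_n(\kappa_\epsilon)\log_2(R/\sigma)$ if $q=p$;
\item $C\,\Gamma_n(\kappa_\epsilon)$ if $q>p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\kappa_j:=(L/\eta)^{1/p}R_j^{1-q/p}$. By (H3), $\kappa_j\ge1$, and so $R_j/r_j=2^{(q+1)/p}\kappa_j\ge1$.

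Suppose that $\dist(\bar x_j,X^*)\le R_j$ and $\|\bar x_j-\bar x\|\le4(R-R_j)$, as is the case for $j=0$. Theorem \ref{thm-upper} gives
\[
f(\bar x_{j+1})-f^*\le\eta R_{j+1}^q\quad\mbox{and}\quad\|\bar x_{j+1}-\bar x\|\le4(R-R_{j+1}).
\]
Then (H3) yields $\dist(\bar x_{j+1},X^*)\le R_{j+1}$. By induction, $\bar x_S$ has the required properties for $S:=\lceil\log_2(R/\sigma)\rceil$.

For $j<S$, we have $R_j\ge2^{S-1-j}\sigma$, and thus $\kappa_j\le2^{-(S-1-j)(q/p-1)}\kappa_\epsilon$. By Theorem \ref{thm-conv} and \eqref{eq-Gamma-scale}, the number of queries is at most a constant, depending on $p$ and $q$, times
\[
\Gamma_n(\kappa_\epsilon)\sum_{i=0}^{S-1}8^{-i(q/p-1)}.
\]
The sum equals $S$ if $q=p$, and it is bounded independently of $S$ if $q>p$.
\end{proof}

\begin{remark}
If $q=p$, the convergence is linear, and the bound on the distance is halved every $\mathcal{O}(\Gamma_n((L/\eta)^{1/p}))$ queries. If $q>p$, the distance after $k$ queries is $\mathcal{O}(k^{-p/(3(q-p))})$, up to a power of $\ln(ek\ln(en))$. Under the global condition \eqref{eq-global}, the corresponding quantities in \cite[Theorems 3.4 and 4.3]{HLY} are of order $(L/\eta)^{2/p}$ and $k^{-p/(2(q-p))}$. The next section shows that the loss cannot be avoided.
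\end{remark}

\section{Lower bounds on the nonnegative orthant}
Throughout this section, $X=Z=\R^n_+$ and $\bar x=0$. Let $\mathcal{F}$ be the class of continuous quasi-convex functions $f:\R^n\to\R$ that are H\"older continuous on $\R^n_+$ with order $p$ and modulus $L$, and that have a minimizer over $\R^n_+$ of norm at most $R$. These functions satisfy (H1) and (H2).

A method may make queries anywhere in $\R^n$ and may perform arbitrary computations. It receives unit vectors of $\partial^*f$, given by a selection that is fixed before the run. Its output belongs to $\R^n_+$ and counts as its last query.

\subsection{A separation problem}
For $z\in\R^n_+$ and $A>0$, let
\[
\varphi_z(u):=\|u-z\|+A\|u_-\|_1.
\]
This function is convex on $\R^n$ and equals $\|u-z\|$ on the orthant. A \emph{separator} for a nonempty set $G$ is a map that assigns to each $x\in\R^n$ either the symbol {\sf stop}, or an affine function that is positive at $x$ and nonpositive on $G$. In particular, it answers {\sf stop} at every point of $G$.

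The idea of the next lemma is to keep about $R/r$ candidates for $z$. Each candidate owns about $(R/r)^2$ hidden coordinates of size $2r$. An inequality can cut off the query point and still be valid for all the candidates if it gives a large weight to one of these coordinates. For the other candidates this weight is harmless, because the coordinate cannot become negative.

\begin{lemma}\label{lem-sep}
There is an absolute constant $c_0>0$ with the following property. Let $R\ge160r>0$ and $n\ge(R/r)^4$. Then there are a number $A>0$ and a random pair $(z,\mathcal{S})$, taking finitely many values, such that
\begin{enumerate}[{\rm (i)}]
\item $z\in\R^n_+$, $\|z\|\le R$, and $\mathcal{S}$ is a separator for $G:=\{u:\varphi_z(u)\le r\}$;
\item any strategy that evaluates $\mathcal{S}$ adaptively at $N$ points receives {\sf stop} with probability at most $N/(c_0\Gamma_n(R/r))$.
\end{enumerate}
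\end{lemma}
\begin{proof}
By scaling, we may assume that $r=1$.

\emph{Parameters.} Let $H:=\lfloor R/5\rfloor\ge32$, $P:=H^2$ and $A:=4H$. Put
\[
J_1:=\lfloor\log_{32}H\rfloor,\qquad J_2:=\left\lfloor\log_2\left(1+\tfrac1{40}\log_2n\right)\right\rfloor.
\]
Choose $\nu\in\{1,2\}$ so that $J:=J_\nu$ is the larger of the two. Since $J_1\ge1$ and $J_2\ge\log_2\log_2n-7$, there is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq-HJ}
H^3J\ge4c_0\Gamma_n(R).
\end{equation}
Define $m_J:=1$ and $m_{j-1}:=(32m_j)^\nu$ for $j=J,\dots,1$, and put $m:=m_0$. If $\nu=1$, then $m=32^J\le H$. If $\nu=2$, then $m=2^{10(2^J-1)}\le n^{1/4}$. In both cases, $H+HPm\le n$. Fix nested partitions of $\{1,\dots,m\}$ at levels $j=0,\dots,J$, the parts at level $j$ having $m_j$ elements.

\emph{The hidden point.} From the coordinates of $u\in\R^n$, we form scalars $\alpha_h(u)$ and disjoint blocks $\beta_{h,i}(u)\in\R^m$, where $1\le h\le H$ and $1\le i\le P$. Draw $h^*\in\{1,\dots,H\}$ and all the indices $c_{h,i}\in\{1,\dots,m\}$ uniformly and independently. Let $B_{h,i,j}$ be the part at level $j$ that contains $c_{h,i}$. Define $z$ by
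\[
\alpha_{h^*}(z):=A,\qquad\beta_{h^*,i}(z):=2e_{c_{h^*,i}}\quad(1\le i\le P),
\]
all its other coordinates being zero. Then $\|z\|=\sqrt{20}\,H\le R$.

\emph{Valid inequalities.} We claim that each $u\in G$ satisfies
\begin{align}
&\sum_h\alpha_h(u)\ge A-1,\qquad\sum_{h,i}\|\beta_{h,i}(u)\|_\nu\le3P,\label{eq-V1}\\
&\alpha_h(u)\le1+A\sum_{l\in B_{h,i,j}}\beta_{h,i}^l(u)\quad\mbox{for all } h,i,j,\label{eq-V2}\\
&\alpha_h(u)\le1\quad\mbox{for each } h\ne h^*.\label{eq-V3}
\end{align}
Put $\mu:=\|u_-\|_1$, so that $\|u-z\|\le1-A\mu$. Then
\[
\sum_h\alpha_h(u)\ge\alpha_{h^*}(u)-\mu\ge A-1+A\mu-\mu\ge A-1.
\]
For either value of $\nu$, we have $\|\cdot\|_\nu\le\sqrt H\,\|\cdot\|$ on $\R^m$. The triangle and Cauchy--Schwarz inequalities therefore bound the second sum in \eqref{eq-V1} by $2P+\sqrt H\sqrt{HP}=3P$.

If $h\ne h^*$, then $\alpha_h(u)\le1-A\mu$, and the sum in \eqref{eq-V2} is at least $-\mu$. This proves \eqref{eq-V2} and \eqref{eq-V3} for such $h$. If $h=h^*$, then $\alpha_h(u)\le A+1$, and the sum in \eqref{eq-V2} is at least $2-(1-A\mu)-\mu\ge1$. The claim is proved.

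\emph{The separator.} Let $x\in\R^n$. If $x$ violates one of the two convex inequalities \eqref{eq-V1}, then $\mathcal{S}$ returns a linearization of that inequality at $x$, chosen independently of the random data. Otherwise,
\[
\sum_h(\alpha_h(x)-1)_+\ge A-1-H\ge A/2.
\]
Comparing this with the second inequality in \eqref{eq-V1}, we find an index $h$ such that
\[
\alpha_h(x)>1\quad\mbox{and}\quad A\sum_i\|\beta_{h,i}(x)\|_\nu\le6P(\alpha_h(x)-1).
\]
Take the least such $h$. Call $i$ \emph{light} if
\begin{equation}\label{eq-light}
A\|\beta_{h,i}(x)\|_\nu\le12(\alpha_h(x)-1).
\end{equation}
At least $P/2$ indices are light. Both $h$ and the set of light indices depend on $x$ only.

The separator runs through the light indices $i$ in increasing order and, for each of them, through $j=1,\dots,J$. It returns the first inequality \eqref{eq-V2} that $x$ violates. If there is none, we say that $h$ is \emph{exhausted}. In that case the separator returns \eqref{eq-V3} if $h\ne h^*$, and {\sf stop} if $h=h^*$. This establishes (i).

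\emph{Proof of {\rm (ii)}.} It suffices to consider deterministic strategies. Let $\mathcal{S}_0$ be the map that acts like $\mathcal{S}$, except that it returns $\alpha_h\le1$ for every exhausted $h$. It does not depend on $h^*$. Run the strategy against $\mathcal{S}_0$, and expose each set $B_{h,i,j}$ only when a scan first reaches it.

At that moment $B_{h,i,j-1}$ is known. Conditionally on everything exposed so far, $B_{h,i,j}$ is uniformly distributed among its parts. By H\"older's inequality, the conditional expectation of $\sum_{l\in B_{h,i,j}}|\beta_{h,i}^l(x)|$ is at most
\[
\frac{m_j}{m_{j-1}}\,m_{j-1}^{1-1/\nu}\,\|\beta_{h,i}(x)\|_\nu=\frac{\|\beta_{h,i}(x)\|_\nu}{32}.
\]
By \eqref{eq-light} and Markov's inequality, $x$ satisfies the corresponding inequality \eqref{eq-V2} with conditional probability at most $12/32<1/2$. Thus each new exposure ends the scan with conditional probability at least $1/2$. The expected number of sets exposed during $N$ evaluations is therefore at most $2N$.

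For each exhausted $h$, at least $PJ/2$ of the sets $B_{h,i,j}$ have been exposed. Hence the expected number of exhausted indices is at most $4N/(PJ)$. The runs against $\mathcal{S}$ and $\mathcal{S}_0$ coincide until $h^*$ is exhausted, and $h^*$ is independent of the run against $\mathcal{S}_0$. So the probability of {\sf stop} is at most $4N/(H^3J)$, and (ii) follows from \eqref{eq-HJ}.
\end{proof}

\subsection{Optimality of the iteration complexity}

\begin{theorem}\label{thm-lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa$ be given by \eqref{eq-kappa}, and suppose that $\kappa\ge320$ and $n\ge\kappa^4$. Consider a method that makes at most $c\,\Gamma_n(\kappa)$ queries and outputs $\hat x$.
\begin{enumerate}[{\rm (i)}]
\item If the method is randomized, there are $f\in\mathcal{F}$ and a selection of quasi-subgradients such that $f(\hat x)-f^*>\epsilon$ with probability at least $3/4$.
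\item If the method is deterministic, there is $f\in\mathcal{F}$ such that $f(\hat x)-f^*>\epsilon$, even when each query reveals the germ of $f$ at the query point.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem-sep} with $r:=2(\epsilon/L)^{1/p}$. Then $R/r=\kappa/2$ and $Lr^p>\epsilon$. By \eqref{eq-Gamma-scale}, for $c:=c_0/64$, a strategy with at most $c\,\Gamma_n(\kappa)$ evaluations receives {\sf stop} with probability at most $1/4$.

(i) Let $f:=L(\min\{r,\varphi_z\})^p$. Then $f\in\mathcal{F}$ and $f^*=0$. If $\mathcal{S}(x)$ is an affine function, then $x\notin G$, so $f(x)=Lr^p$. The strict sublevel set at this value lies in $G$. Therefore the gradient of $\mathcal{S}(x)$ is a nonzero element of $\partial^*f(x)$, and we select its normalization. At the other points, we select any unit quasi-subgradient.

Until {\sf stop} occurs, the method can be simulated from the answers of $\mathcal{S}$. An output with $f(\hat x)\le\epsilon$ belongs to $G$, and so causes {\sf stop}. The probability of success, averaged over $(z,\mathcal{S})$, is thus at most $1/4$. The same bound holds for some realization of $(z,\mathcal{S})$.

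(ii) We turn the method into a deterministic strategy. At its $k$th query $x_k$, evaluate $\ell_k:=\mathcal{S}(x_k)$, and halt if the answer is {\sf stop}. Otherwise define $\psi_k:=\max_{j\le k}\lambda_j\ell_j$, where $\lambda_k>0$ is chosen so small that
\[
\lambda_k\|\nabla\ell_k\|\le1\quad\mbox{and}\quad\lambda_k\ell_k(x_j)<\psi_j(x_j)\quad\mbox{for each } j<k.
\]
This is possible because $\psi_j(x_j)>0$. Report to the method the germ of $L(r+\psi_k)^p$ at $x_k$.

For some realization of $(z,\mathcal{S})$, this strategy never receives {\sf stop}. Let $\psi$ be its last function $\psi_k$, and put
\[
F:=\min\{r,\varphi_z\}+\psi_+,\qquad f:=LF^p.
\]
Since $\psi\le0$ on $G$, the sublevel set of $F$ at a value $a$ is $\{\varphi_z\le a\}$ if $a<r$, and $\{\psi\le a-r\}$ if $a\ge r$. So $F$ is quasi-convex. Moreover, $F$ is continuous, and it equals $\varphi_z$ on the convex set $G$ and $r+\psi_+$ elsewhere. Hence it is $1$-Lipschitz on $\R^n_+$. Thus $f\in\mathcal{F}$ and $f^*=0$. Near each $x_k$, we have $\psi=\psi_k>0$, so $f$ has the reported germs. Finally, $f(\hat x)>Lr^p>\epsilon$.
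\end{proof}

\begin{remark}
{\rm (i)} Theorems \ref{thm-upper} and \ref{thm-lower} determine the complexity on the orthant up to an absolute factor when $\kappa\ge320$ and $n\ge\kappa^4$. In smaller dimensions, the same proof applies with $\nu=J=1$ and $H=\lfloor\min\{\kappa/10,(n/33)^{1/3}\}\rfloor$, provided that $H\ge32$. It gives the lower bound $\Omega(\min\{n,\kappa^3\})$. We do not determine the logarithmic factor in that range.

{\rm (ii)} Assertion {\rm (i)} of Theorem \ref{thm-lower} uses the freedom to select a quasi-subgradient where $f$ is locally constant. Assertion {\rm (ii)} shows that this freedom is not needed against deterministic methods.
\end{remark}

\subsection{Optimality of the convergence rates}
We keep the notations $\sigma$ and $\kappa_\epsilon$ of Section 3.3.

\begin{theorem}\label{thm-lower-rate}
Let $q\ge p$. There are constants $c,C>0$, depending only on $p$ and $q$, with the following property. Suppose that $LR^p\ge C\eta R^q$ and $\sigma\le R/2$. Let $S:=\lfloor\log_2(R/\sigma)\rfloor$ if $q=p$ and $S:=1$ if $q>p$, and suppose that $n\ge S^2\kappa_\epsilon^4$. Then, for every randomized method making at most $c\,S\,\Gamma_n(\kappa_\epsilon)$ queries, there are $f\in\mathcal{F}$ satisfying {\rm (H3)} and a selection of quasi-subgradients such that the output $\hat x$ has $f(\hat x)-f^*>\epsilon$ with probability at least $3/4$.
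\end{theorem}
\begin{proof}
Let $\varrho(d):=(\eta d^q/L)^{1/p}$. For $C$ large, $\varrho$ is $\frac14$-Lipschitz on $[0,5R]$. If $q=p$, put $R_j:=2^{-j}R$ for $j=1,\dots,S$. If $q>p$, put $R_1:=\sigma$. Let $r_j:=\varrho(8R_j)$. In both cases,
\[
R_j/r_j=\bar\kappa:=8^{-q/p}\kappa_\epsilon\quad\mbox{and}\quad Lr_S^p>\epsilon.
\]
Since $\kappa_\epsilon\ge C^{1/p}$, we may assume that $\bar\kappa$ exceeds any given absolute constant.

\emph{The function.} Split $x\in\R^n$ into $S$ blocks $x^{[1]},\dots,x^{[S]}$, each of dimension at least $n':=\lfloor n/S\rfloor\ge\max\{\bar\kappa^4,\sqrt n\}$. In block $j$, draw a pair $(z^{[j]},\mathcal{S}_j)$ from Lemma \ref{lem-sep} with radii $R_j$ and $r_j$, independently for different $j$. Let $z:=(z^{[1]},\dots,z^{[S]})$ and $W:=\{x:\|x^{[j]}\|\le R_j\mbox{ for each }j\}$. Then $z\in W$ and $\|z\|\le R$. Define
\begin{align*}
F_0(x)&:=\varrho\big(\min\{4\,\dist(x,W),\,5R\}\big),\\
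F_j(x)&:=\min\Big\{r_j,\ \Big(\sum_{i\le j}\varphi_{z^{[i]}}(x^{[i]})^2\Big)^{1/2}\Big\}\quad(1\le j\le S),
\end{align*}
and put $F:=\max_{0\le j\le S}F_j$ and $f:=LF^p$. Each $F_j$ is a continuous nondecreasing function of a convex function, and it is $1$-Lipschitz on $\R^n_+$. Hence $f\in\mathcal{F}$, $f^*=0$ and $X^*=\{z\}$.

\emph{Weak sharp minima.} Let $x\in\R^n_+\cap\B(0,4R)$ and $d:=\|x-z\|\le5R$. Suppose, contrary to (H3), that $F(x)<\varrho(d)$. Then $\dist(x,W)<d/4$. Let $j$ be the number of indices $i$ with $r_i>F(x)$. The part of $x-z$ in the first $j$ blocks has norm at most $F(x)<d/4$. If $j<S$, then $r_{j+1}\le F(x)<\varrho(d)$, so $R_{j+1}<d/8$. The part of $x-z$ in the remaining blocks then has norm at most
\[
\dist(x,W)+2\Big(\sum_{i>j}R_i^2\Big)^{1/2}<\frac d4+\frac4{\sqrt3}\cdot\frac d8<\frac{3d}4.
\]
In either case $\|x-z\|<d$, a contradiction. Thus (H3) holds.

\emph{The selection.} At a point $x$, evaluate $\mathcal{S}_1(x^{[1]}),\mathcal{S}_2(x^{[2]}),\dots$ until some $\mathcal{S}_j$ returns an affine function. Then $F_j(x)=r_j$, and
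\[
F(x)=\max\{F_0(x),\dots,F_{j-1}(x),r_j\}.
\]
If $F(x)=r_j$, select the normalized gradient of that affine function, extended by zeros. It belongs to $\partial^*f(x)$, because $F(u)<r_j$ implies $\varphi_{z^{[j]}}(u^{[j]})<r_j$. Otherwise, select a unit quasi-subgradient of the first $F_i$ with $i<j$ and $F_i(x)=F(x)$, by a rule depending only on $F_i$ and $x$. This vector also belongs to $\partial^*f(x)$. If all the separators answer {\sf stop}, select any unit quasi-subgradient.

\emph{Counting queries.} Let $N_j$ be the number of evaluations of $\mathcal{S}_j$ up to and including its first {\sf stop}, with $N_j:=\infty$ if there is none. Before that answer, all the information given to the method is determined by the data of blocks $1,\dots,j-1$ and the answers of $\mathcal{S}_j$. Condition on these earlier blocks and on the random seed of the method. Lemma \ref{lem-sep} then shows that $N_j\le N_0:=c_0\Gamma_{n'}(\bar\kappa)/8$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, more than $S/2$ of the indices $j$ have $N_j>N_0$.

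If $f(\hat x)\le\epsilon$, then $F(\hat x)<r_S$, so all the separators answer {\sf stop} at $\hat x$. The separator $\mathcal{S}_{j+1}$ is first evaluated during the query at which $\mathcal{S}_j$ first answers {\sf stop}. A successful run therefore makes at least $\sum_j(N_j-1)$ queries. We may assume that $N_0\ge2$, and then this sum exceeds $SN_0/4$ on the event above. By \eqref{eq-Gamma-scale} and $n'\ge\sqrt n$, we have $N_0/4\ge c\,\Gamma_n(\kappa_\epsilon)$ for a suitable $c$. Hence the probability of success, averaged over the blocks, is at most $1/4$. Fixing a realization of the blocks completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AE61} K.~J. Arrow and A.~C. Enthoven, Quasi-concave programming, \emph{Econometrica} 29 (1961), 779--800.
\bibitem{BDHN19} S. Bubeck, N.~R. Devanur, Z. Huang and R. Niazadeh, Multi-scale online learning: theory and applications to online auctions and pricing, \emph{J. Mach. Learn. Res.} 20 (2019).
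\bibitem{CMS07} N. Cesa-Bianchi, Y. Mansour and G. Stoltz, Improved second-order bounds for prediction with expert advice, \emph{Mach. Learn.} 66 (2007), 321--352.
\bibitem{DV26} C.~A. De Bernardi and L. Vesel\'y, Extending quasiconvex functions from uniformly convex sets, arXiv:2603.05206, 2026.
\bibitem{EKMW08} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman, Regret to the best vs.\ regret to the average, \emph{Mach. Learn.} 72 (2008), 21--37.
\bibitem{HLS15} E. Hazan, K. Levy and S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, \emph{Advances in Neural Information Processing Systems} 28, 2015.
\bibitem{HLY} Y. Hu, J. Li and C.~K.~W. Yu, Convergence rates of subgradient methods for quasi-convex optimization problems, arXiv:1910.10879, 2019.
\bibitem{HYS15} Y. Hu, X. Yang and C.-K. Sim, Inexact subgradient methods for quasi-convex optimization problems, \emph{European J. Oper. Res.} 240 (2015), 315--327.
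\bibitem{KL26} R. Khachatryan and F. Lara, Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization, arXiv:2611.15144, 2026.
\bibitem{Kiw01} K.~C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, \emph{Math. Program.} 90 (2001), 1--25.
\bibitem{Kon03} I.~V. Konnov, On convergence properties of a subgradient method, \emph{Optim. Methods Softw.} 18 (2003), 53--62.
\bibitem{Mau91} B. Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} 1 (1991), 188--197.
\bibitem{NN85} A.~S. Nemirovskii and Yu.~E. Nesterov, Optimal methods of smooth convex minimization, \emph{USSR Comput. Math. Math. Phys.} 25 (1985), 21--30.
\bibitem{NY83} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nes84} Yu.~E. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, \emph{Matekon} 29 (1984), 519--531.
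\bibitem{Nes23} Yu. Nesterov, Primal subgradient methods with predefined stepsizes, arXiv:2311.13838, 2023.
\bibitem{OP16} F. Orabona and D. P\'al, Coin betting and parameter-free online learning, \emph{Advances in Neural Information Processing Systems} 29, 2016.
\bibitem{Pol67} B.~T. Polyak, A general method for solving extremum problems, \emph{Soviet Math. Dokl.} 8 (1967), 593--597.
\bibitem{SNL14} A. Sani, G. Neu and A. Lazaric, Exploiting easy data in online optimization, \emph{Advances in Neural Information Processing Systems} 27, 2014.
\end{thebibliography}

\end{document}
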